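# Sharp Confidence Thresholds for Best Responses in Tail Task Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Tail task risk minimization trains a meta learner on the hardest $1-\alpha$ fraction of tasks. Lv et al. [1] model it as a Stackelberg game in which task screening and model fitting respond to each other. This work determines the confidence levels $\alpha$ at which those best responses converge. For risks that are strongly convex in the task and in the parameter, with coupling number $\kappa$, they converge for all log-concave task distributions if and only if $\alpha<1/(1+\kappa)$. Linear MAML with shared inputs has $\kappa=1$. Its threshold is $1/2$ for log-concave tasks and $0.5478\ldots$ for Gaussian tasks. The main step is to find the optimal Lipschitz constant of the tail distribution in Wasserstein distance. That step needs no convexity in the parameter, and it also gives a sharp, dimension-free smoothness constant for unregularized CVaR.

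## 1 Introduction

A meta learner [3] that adapts well on average may still adapt poorly to many tasks. Wang et al. [2] therefore minimize the conditional value-at-risk (CVaR) [4] of the adaptation loss. Their strategy alternates between screening the hardest tasks and updating the model on them.

Lv et al. [1, Eq. (8)] interpret this strategy through best responses. A leader picks the worst task subpopulation of probability $1-\alpha$, and a follower fits the model to it. As $\alpha$ grows, the follower ignores more tasks, and those tasks may form the tail in the next round. This raises a question: ***How large can $\alpha$ be before the best responses stop converging?***

**Existing limitations.** The convergence theorem in [1] concerns a follower that takes one gradient step. It presupposes convergence and assumes that the leader's response is Lipschitz in $L^1$, with an unspecified constant. The general theory of retraining [12] also assumes the sensitivity that we would need to compute. The difficulty is that the leader solves a linear program, and solutions of linear programs can jump.

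**Primary contributions.** We show that, for broad task families, the leader's payoff falls off quadratically in transport distance from its maximizer.

1. We find the optimal Wasserstein sensitivity of the leader for log-concave tasks and their bounded perturbations. For Gaussian tasks we prove a smaller constant, which is optimal for quadratic risks at every $\alpha$ and for general risks at $\alpha\le 0.68$ (Theorems 4.1 and 4.2).
2. We derive exact convergence thresholds. Below them, best responses reach the global Stackelberg equilibrium at a linear rate. Above them, there are instances that approach a two-cycle from every start other than the equilibrium (Theorem 4.3).
3. We obtain a sharp smoothness constant for CVaR with nonconvex models. It yields explicit safe step sizes at every $\alpha$, also when a screening is reused or tasks are sampled (Theorems 4.4 and 4.5).

## 2 Literature Review

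### 2.1 Tail Risk Optimization

Task robustness has been studied through the worst task [5] and through the tail [1, 2]. Ordered SGD [6] and adaptive sampling [7] treat related objectives as nonsmooth. Levy et al. [8, Claim 1] obtain smoothness by regularizing the adversary, with a constant that diverges as the regularization bias vanishes. Smoothing remains in use in recent work [9]. Gradient formulas for CVaR are classical [10]. Wasserstein continuity of the CVaR *value* in the data law is studied in [11]. Our subject is the dependence of the *maximizing distribution* on the model.

The closest dynamical result is due to Perdomo et al. [12, Theorem 3.5]. They show that retraining contracts when the distribution map is sufficiently Lipschitz in $W_1$. We reuse their contraction argument. Our contribution is to prove the Lipschitz property for tail screening and to find its best constant.

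### 2.2 Convexity & Optimal Transport

Prékopa's theory [13] makes the quantiles of a jointly convex loss convex under log-concave noise. Borell [14] introduced the wider class of measures used below. Theorem 4.1 applies McCann's displacement convexity [15] to the tasks that the leader discards. Displacement convexity of density constraints is familiar from crowd motion [16], and differentiating along a transport is a standard way to prove Gaussian inequalities [17].

For uniform densities, the infinitesimal form of Theorem 4.1 is a trace inequality of the kind proved by Xia and Xiong [18]. They also use a concave weight that vanishes on the boundary. The Gaussian constant requires an additional truncated change of measure and a slicing argument. We know of no earlier statement of that constant or of the thresholds.

## 3 Preliminaries

**General notations.** A task is a vector $\tau\in\mathbb R^m$ with density $p$. The parameter set $\Theta\subseteq\mathbb R^d$ is nonempty, closed and convex, and $\ell(\tau,\theta)$ is the risk after adaptation. Fix $\alpha\in(0,1)$ and let $\xi_\theta$ be the $\alpha$-quantile of $\ell(\tau,\theta)$. The *head* $H_\theta=\{\tau:\ell(\tau,\theta)\le\xi_\theta\}$ is the set of discarded tasks. Define

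$$
\mathcal Q_\alpha=\Big\{q:\ 0\le q\le \tfrac{p}{1-\alpha},\ \textstyle\int q=1\Big\},\qquad
\mathcal F(q,\theta)=\mathbb E_q[\ell(\tau,\theta)],\qquad
\mathrm{CVaR}_\alpha(\theta)=\max_{q\in\mathcal Q_\alpha}\mathcal F(q,\theta).
$$

The set $\mathcal Q_\alpha$ contains all subpopulations allowed in [1]. We write $W_1$ for the Euclidean 1-Wasserstein distance, and $\varphi,\Phi$ for the standard normal density and distribution function.

**Assumption 1.**

1. *$\ell$ and $\nabla_\theta\ell$ are jointly continuous. The supremum of $|\ell|+\|\nabla_\theta\ell\|$ over any compact subset of $\Theta$ is $p$-integrable.*
2. *For each $\theta\in\Theta$, $\ell(\cdot,\theta)$ is $\nu$-strongly convex, where $\nu>0$.*
3. *For each $\theta\in\Theta$, $\nabla_\theta\ell(\cdot,\theta)$ is $\beta$-Lipschitz on $\mathcal H=\bigcup_{\theta'\in\Theta}H_{\theta'}$.*

This assumption is in force throughout. The level sets of $\ell(\cdot,\theta)$ are then null, so $\mathbb P(H_\theta)=\alpha$. The leader's unique best response is $q_\theta=p\,\mathbf 1_{H_\theta^c}/(1-\alpha)$.

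### 3.1 Task Families

**Definition 1.** For $R\ge1$, write $p\in\mathcal C_R$ if $p\le w\le Rp$ almost everywhere for some $w$ such that $w^{-1/m}:\mathbb R^m\to(0,\infty]$ is convex.

The class $\mathcal C_1$ contains all log-concave and Student densities. The class $\mathcal C_R$ contains every density on a convex body whose values differ by a factor of at most $R$, including multimodal ones.

For Gaussian tasks, put

$$
a(u)=\Phi^{-1}\Big(\frac{1+u}2\Big),\qquad J(u)=2a(u)\varphi(a(u)),\qquad \alpha_1=2\Phi(1)-1\approx0.6827 .
$$

**Definition 2 (Screening Gain).** We consider three cases and define $\Lambda$ in each.

| Case | Setting | $\Lambda$ |
|---|---|---|
| (a) | $p\in\mathcal C_R$ | $R\alpha/(1-\alpha)$ |
| (b) | $p$ Gaussian, with any covariance $\Sigma\succ0$ | $J(\min\{\alpha,\alpha_1\})/(1-\alpha)$ |
| (c) | as in (b), with each $\ell(\cdot,\theta)$ a quadratic polynomial | $J(\alpha)/(1-\alpha)$ |

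### 3.2 Examples & Best Responses

The best responses of [1] are

$$
\theta_{t+1}=\mathrm{BR}(\theta_t),\qquad \mathrm{BR}(\theta)=\arg\min_{\theta'\in\Theta}\mathcal F(q_\theta,\theta').\tag{1}
$$

Following [1], $(q_*,\theta_*)$ is a *global Stackelberg equilibrium* if $\inf_{\theta'}\mathcal F(q,\theta')\le\mathcal F(q_*,\theta_*)\le\mathcal F(q_*,\theta)$ for all $q$ and $\theta$. When every $\ell(\tau,\cdot)$ is $\mu$-strongly convex, we call $\kappa=\beta^2/(\mu\nu)$ the *coupling number*.

**Example 1 (Linear DR-MAML).** Let the tasks share their support and query inputs and differ in their possibly noisy labels. After any fixed number of inner gradient steps on a linear model, the squared query loss is $\frac12\|A\theta-\tau\|^2$. Here $\tau$ is a surjective linear image of the labels, so it is log-concave or Gaussian whenever they are. Suppose $A$ has full column rank. The change of variables $\theta\mapsto(A^\top A)^{1/2}\theta$ preserves (1) and gives $\mu=\nu=\beta=1$. Hence $\kappa=1$ regardless of the conditioning of the features.

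**Example 2 (Learned Features).** Let $\tau$ be the coefficient vector of the target function in a fixed dictionary, with $\mathbb E\|\tau\|^2<\infty$. With shared inputs, a ridge head fitted on smooth neural features has risk $\frac12\|A(\theta)\tau\|^2$. If $\Theta$ is compact and every $A(\theta)$ has full column rank, then $\mathcal H$ is bounded and Assumption 1 holds. This risk is generally nonconvex in $\theta$.

## 4 Theoretical Investigations

We first study the leader, then the exact follower, and finally gradient followers. All proofs are in Appendix B.

### 4.1 Curvature & Sensitivity of the Leader

**Theorem 4.1 (Curvature of the Leader's Payoff).** *In case (a), for all $\theta\in\Theta$ and $q\in\mathcal Q_\alpha$,*

$$
\mathrm{CVaR}_\alpha(\theta)-\mathcal F(q,\theta)\ \ge\ \frac{\nu}{2\Lambda}\,W_1(q,q_\theta)^2 .
$$

The idea is that maximizing the risk of the retained tasks amounts to minimizing the risk of the discarded ones. When $R=1$, the latter problem is strongly convex along optimal transport paths.

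We can now ask: ***How far does the tail move when the model moves?***

**Theorem 4.2 (Sharp Sensitivity).** *In each of the cases (a)–(c), for all $\theta,\theta'\in\Theta$,*

$$
W_1(q_\theta,q_{\theta'})\le\Lambda\,\frac\beta\nu\,\|\theta-\theta'\| .
$$

*The constant $\Lambda$ cannot be reduced in cases (a) and (c), or in case (b) when $\alpha\le\alpha_1$.*

The bound involves neither the dimension, nor the scale of $p$, nor an upper bound on the density of the risk values. Since Theorem 4.1 implies case (a), its constant is also optimal.

### 4.2 The Convergence Threshold

**Theorem 4.3 (Convergence and Cycling).** *Suppose every $\ell(\tau,\cdot)$ is $\mu$-strongly convex.*

*(i) In cases (a)–(c), let $\kappa\Lambda<1$. Then $\mathrm{CVaR}_\alpha$ has a unique minimizer $\theta_*$, and $(q_{\theta_*},\theta_*)$ is a global Stackelberg equilibrium. From every start, (1) satisfies*

$$
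\|\theta_t-\theta_*\|\le(\kappa\Lambda)^t\|\theta_0-\theta_*\|,
$$

$$
\mathrm{CVaR}_\alpha(\theta_{t+1})\le\mathrm{CVaR}_\alpha(\theta_t)-\tfrac\mu2(1-\kappa\Lambda)\|\theta_{t+1}-\theta_t\|^2 .
$$

*(ii) In case (a) or (c), fix any $\mu,\nu,\beta>0$ with $\kappa\Lambda>1$. There is an instance with these constants in which (1) approaches a nontrivial two-cycle from every $\theta_0\ne\theta_*$. For $R=1$, the density can be uniform, and the conclusion also holds when $\kappa\Lambda=1$.*

The threshold for $\mathcal C_R$ is therefore

$$
\alpha_*=\frac1{1+R\kappa}.
$$

Letting $R\to\infty$ shows that no positive confidence level is safe without some restriction on $p$.

For Gaussian tasks, $J(\alpha)/(1-\alpha)=a\varphi(a)/(1-\Phi(a))$ with $a=a(\alpha)$. This ratio increases from $0$ to $\infty$ because the Gaussian hazard rate is increasing. Hence there is a unique $\alpha_G$ with

$$
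\kappa J(\alpha_G)=1-\alpha_G .
$$

It is the exact threshold in case (c). The ratio exceeds $3/2$ at $\alpha_1$, so for $\kappa\ge2/3$ it is also the exact threshold in case (b). At $\kappa=1$, $\alpha_G=0.5478\ldots$

**Remark 1 (The Metric Matters).** Take $\ell=\frac12\|\theta-\tau\|^2$ with $\tau$ uniform on the unit ball of $\mathbb R^m$. The hypothesis of [1, Theorem 4.1] then forces $\alpha/(1-\alpha)<\sqrt{\pi/(2m)}$, whatever the step size (Appendix B.7). Theorem 4.3 covers all $\alpha<1/2$ in every dimension. For gradient followers, the next theorem covers all $\alpha<1$.

### 4.3 Practical Consequences

Above the threshold, the follower must move less. ***How much training can safely follow one screening?*** Write $L_\alpha=\Lambda\beta^2/\nu$.

**Theorem 4.4 (Smoothness and Reuse of a Screening).** *In cases (a)–(c), suppose $\nabla_\theta\mathcal F(q,\cdot)$ is $L$-Lipschitz for every $q\in\mathcal Q_\alpha$. No convexity in $\theta$ is required.*

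*(i) $\mathrm{CVaR}_\alpha$ is differentiable on $\Theta$ with gradient $\nabla_\theta\mathcal F(q_\theta,\theta)$. This gradient is $(L+L_\alpha)$-Lipschitz. The constant is optimal in the same cases as in Theorem 4.2.*

*(ii) Let $\theta=\theta^0,\dots,\theta^K$ be projected gradient steps of size $\lambda$ on $\mathcal F(q_\theta,\cdot)$. Then*

$$
\mathrm{CVaR}_\alpha(\theta^K)\le\mathrm{CVaR}_\alpha(\theta)-\Big(\frac1\lambda-\frac{L+KL_\alpha}{2}\Big)\sum_{j=0}^{K-1}\|\theta^{j+1}-\theta^j\|^2 .
$$

One screening can thus serve $K$ updates whenever $\lambda<2/(L+KL_\alpha)$. If the risks are also $\mu$-strongly convex in $\theta$, take $K=1$ and $\lambda=1/(L+L_\alpha)$. The standard projected gradient bound [20, Theorem 3.10] then gives $\|\theta_t-\theta_*\|^2\le e^{-t\mu/(L+L_\alpha)}\|\theta_0-\theta_*\|^2$ at every $\alpha$.

Finally, let each round draw $\mathcal B$ fresh independent tasks and retain the $n=(1-\alpha)\mathcal B$ hardest, where $n$ is an integer.

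**Theorem 4.5 (Sampled Tasks).** *Suppose $\|\nabla_\theta\ell(\tau,\theta)-\nabla_\theta\ell(\tau',\theta)\|\le G$ for all $\theta\in\Theta$ and all $\tau,\tau'$ in the support of $p$.*

*(i) Under the hypotheses of Theorem 4.3(i), minimizing the average retained risk in each round gives*

$$
\big(\mathbb E\|\theta_t-\theta_*\|^2\big)^{1/2}\le(\kappa\Lambda)^t\|\theta_0-\theta_*\|+\frac{2G}{\mu(1-\kappa\Lambda)\sqrt n}.
$$

*(ii) Under the hypotheses of Theorem 4.4 with $\Theta=\mathbb R^d$, one gradient step of size $1/(L+L_\alpha)$ on that average in each round gives*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla\mathrm{CVaR}_\alpha(\theta_t)\|^2\le\frac{2(L+L_\alpha)\big(\mathrm{CVaR}_\alpha(\theta_0)-\inf\mathrm{CVaR}_\alpha\big)}{T}+\frac{4G^2}{n}.
$$

## 5 Numerical Illustrations

This section evaluates the formulas above and reports no experiments. For Example 1, the worst-case Lipschitz constants of $\mathrm{BR}$ are as follows.

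| Tasks | $\alpha=0.3$ | $\alpha=0.5$ | $\alpha=0.7$ | Threshold |
|---|---|---|---|---|
| Log-concave | 0.429 | 1.000 | 2.333 | 0.5 |
| Gaussian | 0.408 | 0.857 | 1.611 | 0.5478 |

For a concrete failure, let $\tau$ be uniform on $[-1,1]$, with $\ell=\frac12(\theta-\tau)^2$ and $\alpha=0.7$. Then $\mathrm{BR}(\theta)$ is $-7\theta/3$ clipped to $[-0.7,0.7]$. Every nonzero start ends in the cycle $\pm0.7$, where the CVaR is $0.995$. The optimal CVaR is $0.365$.

The two levels used in the main experiments of [1], $0.5$ and $0.7$, lie on opposite sides of the Gaussian threshold. Those experiments use gradient followers, so the cycle does not contradict them. It shows that at $\alpha=0.7$, solving the follower's problem more accurately can destroy convergence.

## 6 Conclusion

The best responses of the tail risk game converge up to an explicit confidence level, determined by the coupling number and the task family. The estimate behind this threshold also makes CVaR smooth without regularization.

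Two limitations remain. First, we assume convexity in the task and a shape condition on its law. These generally exclude inputs resampled for each task and mixtures with separated supports. Second, we do not know the optimal Gaussian constant for nonquadratic risks when $\alpha>\alpha_1$. This affects the threshold only when $\kappa<2/3$.

## Appendix A: Quick Guide to This Work

| Work | Source of the distribution's stability | Conclusion |
|---|---|---|
| Lv et al. [1] | Assumed, in $L^1$ | Asymptotic rate, given convergence |
| Perdomo et al. [12] | Assumed, in $W_1$ | Contraction of retraining |
| Levy et al. [8] | Added regularizer | Smooth surrogate with a bias |
| This work | Proved from convexity in the task and the shape of $p$ | Exact thresholds and smoothness of CVaR itself |

Appendices B.1–B.2 give the transport argument. Appendix B.3 contains the two Gaussian lemmas, and B.4 derives the sensitivity bound and its extremal examples. The remaining theorems follow from that bound.

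## Appendix B: Lemmas & Proofs

### B.1 Transport Setup

We use the following result of Brenier and McCann ([15, Sections 1 and 4]; see also [19, Chapters 4–5]).

**Fact.** *Let $\rho_0,\rho_1$ be nonnegative densities on $\mathbb R^m$ with the same finite positive mass and finite second moments. There are a vector field $v$ and positive semidefinite matrices $U(x)$ with the following properties. The map $x\mapsto x_t=x+tv(x)$ pushes $\rho_0$ to a density $\rho_t$, which at $t=1$ is the given $\rho_1$. For each $t\in(0,1]$ and $\rho_0$-almost every $x$,*

$$
\rho_0(x)=\rho_t(x_t)\det\big((1-t)I+tU(x)\big).
$$

Since $\det^{1/m}$ is concave on positive semidefinite matrices,

$$
\rho_t(x_t)^{-1/m}\ge(1-t)\rho_0(x)^{-1/m}+t\rho_1(x_1)^{-1/m}.\tag{2}
$$

For measurable $\psi\ge0$, restricting to $\{\rho_t>0\}$ and changing variables gives

$$
\int\psi\ \ge\ \int\frac{\psi(x_t)}{\rho_t(x_t)}\,\rho_0(x)\,dx.\tag{3}
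$$

For a signed density $\sigma$ of mass zero, let $\|\sigma\|_*=\sup\int g\sigma$ over 1-Lipschitz $g$. By Kantorovich duality, $\|q-q'\|_*=W_1(q,q')$. Real-valued Lipschitz functions extend from any subset with the same constant. It therefore suffices for a test function to be Lipschitz on a set that carries $\sigma$.

Fix $\theta$ and write $f=\ell(\cdot,\theta)$, $\xi=\xi_\theta$ and $H=H_\theta$. Integrability and strong convexity of $f$ imply that $p$ has a finite second moment. Given a weight $w$, call $\sigma$ *admissible* if

$$
\textstyle\int\sigma=0,\qquad -w\le\sigma\le0\ \text{ on }H,\qquad 0\le\sigma\le w\ \text{ off }H .
$$

We apply the Fact to $\rho_0=w\mathbf 1_H$ and $\rho_1=\rho_0+\sigma$. Both lie between $0$ and $w$, and both have mass $\Gamma=\int_Hw$. By Cauchy–Schwarz,

$$
\|\sigma\|_*^2\le\Big(\int\|v\|\rho_0\Big)^2\le\Gamma\int\|v\|^2\rho_0 .\tag{4}
$$

### B.2 Proof of Theorem 4.1

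Take $w$ from Definition 1, so that $\Gamma\le R\alpha$. Put $\sigma=(1-\alpha)(q_\theta-q)$. It lies in $[-p,0]$ on $H$ and in $[0,p]$ off $H$, so it is admissible.

Inequality (2) and convexity of $w^{-1/m}$ give $\rho_t(x_t)\le w(x_t)$. Let $h=\xi-f$, which is nonnegative exactly on $H$. Applying (3) to $h_+w$ and then using strong concavity of $h$,

$$
\int h\rho_0=\int h_+w\ \ge\int h(x_t)\rho_0\ \ge(1-t)\int h\rho_0+t\int h\rho_1+\frac\nu2t(1-t)\int\|v\|^2\rho_0 .
$$

Note that $\int h(\rho_0-\rho_1)=\int f\sigma$. Divide by $t$, let $t\downarrow0$ and use (4):

$$
\int f\sigma\ \ge\ \frac{\nu}{2\Gamma}\|\sigma\|_*^2.\tag{5}
$$

The left side equals $(1-\alpha)(\mathrm{CVaR}_\alpha(\theta)-\mathcal F(q,\theta))$, and $\|\sigma\|_*=(1-\alpha)W_1(q,q_\theta)$. The claim follows. ∎

### B.3 Two Gaussian Lemmas

We now choose a weight that agrees with the Gaussian density on $\partial H$ and is smaller inside $H$. In case (b) it need not be log-concave.

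Use coordinates $\tau=\mathbb E\tau+\Sigma^{1/2}x$, in which the task density is the standard Gaussian density $\gamma$. The norm $\|\cdot\|_*$ still refers to distances in $\tau$, so (4) holds with $\|\Sigma^{1/2}v\|$ in place of $\|v\|$. Set $h=(\xi-f)/b$ and $w=\gamma e^{-k}$, with the following choices.

- In case (b), $b=\nu\|\Sigma\|$ and $k=\min\{h,1\}$.
- In case (c), $b$ is the largest eigenvalue of $P=\Sigma^{1/2}(\nabla_\tau^2f)\Sigma^{1/2}$, and $k=h$.

In both cases $b\ge\nu\|\Sigma\|$, so $N(v):=(\nu/b)\|\Sigma^{1/2}v\|^2\le\|v\|^2$. The function $k$ is concave and is nonnegative exactly on $H$.

**Lemma B.1.** *For this weight, (5) holds for every admissible $\sigma$ of bounded support.*

***Proof.*** By (2) and the arithmetic–geometric mean inequality,

$$
\rho_t(x_t)\le w(x)^{1-t}w(x_1)^t=w(x_t)e^{-E_t(x)},
$$

where

$$
E_t(x)=\tfrac12t(1-t)\|v\|^2-\big[k(x_t)-(1-t)k(x)-tk(x_1)\big].
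$$

Applying (3) to $k_+w$ gives

$$
\int k\rho_0\ \ge\int k_+(x_t)e^{E_t}\rho_0\ \ge\int k(x_t)e^{E_t}\rho_0 .
$$

The two ends agree at $t=0$. Both supports are bounded and $k$ is locally Lipschitz, so dominated convergence permits a right derivative at $0$. Let $k'(x;v)$ be the directional derivative and put $D=k'(x;v)+k(x)-k(x+v)$. The derivative of $k(x_t)e^{E_t}$ is

$$
k(x+v)-k(x)+D+k(x)\big(\tfrac12\|v\|^2-D\big).
$$

Its integral against $\rho_0$ is nonpositive. Therefore

$$
-\int k\sigma\ \ge\ \int\Big[(1-k)D+\tfrac k2\|v\|^2\Big]\rho_0.\tag{6}
$$

We claim that the bracket is at least $N(v)/2$ on $H$.

- In case (b) with $0\le h(x)<1$, we have $k=h$ near $x$ and $k(x+v)\le h(x+v)$. Strong convexity of $f$ gives $D\ge N(v)/2$. The bracket is a convex combination of $D$ and $\|v\|^2/2$.
- In case (b) with $h(x)\ge1$, the bracket equals $\|v\|^2/2$.
- In case (c), $D=v^\top Pv/(2b)$ lies between $N(v)/2$ and $\|v\|^2/2$. Since $k\ge0$, the bracket is at least $D$.

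Finally, $h>k$ can occur only inside $H$, where $\sigma\le0$. Hence

$$
\int f\sigma=-b\int h\sigma\ \ge-b\int k\sigma\ \ge\frac\nu2\int\|\Sigma^{1/2}v\|^2\rho_0 ,
$$

and (4) finishes the proof. ∎

**Lemma B.2.** *For this weight, $\Gamma\le(1-\alpha)\Lambda$.*

***Proof.*** Write $e^{-k}=\Psi(h)$, with $\Psi(r)=e^{-\min\{r,1\}}$ in case (b) and $\Psi(r)=e^{-r}$ in case (c). Both functions are nonincreasing.

**Step 1: slicing.** Slice along a top eigenvector of $\Sigma$ in case (b), and of $P$ in case (c). On each such line, $h$ is 1-strongly concave in the line coordinate $z$. A nondegenerate section of $H$ is an interval $[c-s,c+s]$ at whose ends $h$ vanishes. On this interval,

$$
h\ge\tfrac12\big(s^2-(z-c)^2\big).
$$

Let $u$ be the one-dimensional Gaussian mass of the section. Its average over the remaining coordinates is $\alpha$.

**Step 2: centering a section.** For $y\in(0,1)$, let $s(y)$ be the half-length of the interval with center $c$ and Gaussian mass $y$. Centered intervals have the most mass for their length, so $s(y)\ge a(y)$.

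The function $\mathcal I=\varphi\circ\Phi^{-1}$ is symmetric about $1/2$, and it is concave because $\mathcal I''=-1/\mathcal I$. The two tails outside the interval have total mass $1-y$. Thus

$$
\frac1{s'(y)}=\varphi(c-s(y))+\varphi(c+s(y))\le2\,\mathcal I\Big(\frac{1-y}2\Big)=2\varphi(a(y))=\frac1{a'(y)} .
$$

It follows that $(s^2)'\ge(a^2)'$. Consequently, with $a=a(u)$,

$$
\begin{aligned}
\int_{\text{section}}\Psi(h)\varphi
&\le\int_0^u\Psi\Big(\frac{s(u)^2-s(y)^2}2\Big)dy
\le\int_0^u\Psi\Big(\frac{a(u)^2-a(y)^2}2\Big)dy\\
&=\int_{-a}^{a}\Psi\Big(\frac{a^2-z^2}2\Big)\varphi(z)\,dz=:J_\Psi(u).
\end{aligned}
$$

**Step 3: averaging.** In case (c), the last integrand is the constant $\varphi(a)$, so $J_\Psi=J$. Since $J'(u)=1-a(u)^2$, the function $J$ is concave and has its maximum at $\alpha_1$. Jensen's inequality gives $\Gamma\le J(\alpha)$.

In case (b), $J_\Psi=J$ as long as $a\le\sqrt2$. For larger $a$, put $r=\sqrt{a^2-2}$. Then

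$$
eJ_\Psi=2\Phi(r)-1+2(a-r)\varphi(r),\qquad
\frac{d}{dr}(eJ_\Psi)=2r\varphi(r)\Big(\frac1a-\frac2{a+r}\Big)\le0 .
$$

Thus $J_\Psi(u)\le J(\min\{u,\alpha_1\})$ for all $u$. This majorant is concave, so Jensen's inequality gives $\Gamma\le J(\min\{\alpha,\alpha_1\})$. ∎

### B.4 Proof of Theorem 4.2

Let $f',H'$ correspond to $\theta'$, and put

$$
\sigma=p(\mathbf 1_{H'}-\mathbf 1_H)=(1-\alpha)(q_\theta-q_{\theta'}),\qquad g=f'-f .
$$

The density $\sigma$ is carried by $\mathcal H$. Integrating Assumption 1(3) along the segment from $\theta$ to $\theta'$ shows that $g$ is $\beta\|\theta-\theta'\|$-Lipschitz on $\mathcal H$.

**Case (a).** Add (5) for $(f,\sigma)$ and for $(f',-\sigma)$:

$$
\frac{\nu\|\sigma\|_*^2}{(1-\alpha)\Lambda}\le-\int g\sigma\le\beta\|\theta-\theta'\|\,\|\sigma\|_* .\tag{7}
$$

This is the stated bound.

**Cases (b) and (c).** Fix a segment in $\Theta$. We first show that its heads are uniformly bounded. Choose a ball about $0$ with radius at least $1$ and probability at least $\alpha$. On that ball, $|\ell|\le M_0$ uniformly along the segment, so $\xi_\theta\le M_0$. If $\tau\in H_\theta$ and $\|\tau\|>1$, strong convexity between $0$ and $\tau$ gives

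$$
-M_0\le\ell(\tau/\|\tau\|,\theta)\le M_0-\tfrac\nu2(\|\tau\|-1).
$$

The union of these heads therefore has a finite diameter $D_0$.

Take $\theta,\theta'$ on the segment with $\sigma\ne0$, and choose $y\in H'\setminus H$. For $x\in H\setminus H'$ we have $\xi<f(y)$ and $f'(y)<f'(x)$. Hence

$$
\xi-f(x)<f(y)-f(x)<g(x)-g(y)\le\beta D_0\|\theta-\theta'\| .
$$

So $k\le\delta:=\beta D_0\|\theta-\theta'\|/(\nu\|\Sigma\|)$ on $H\setminus H'$, while $k<0$ off $H$. This makes $e^{-\delta}\sigma$ admissible. Lemmas B.1 and B.2 give

$$
\int f\sigma\ge\frac{e^{-\delta}\nu\|\sigma\|_*^2}{2(1-\alpha)\Lambda},
$$

and the same holds for $(f',-\sigma)$. As in (7), $W_1(q_\theta,q_{\theta'})\le e^\delta\Lambda(\beta/\nu)\|\theta-\theta'\|$.

Divide the segment into equal pieces and add these bounds. As the mesh tends to zero, $\delta\to0$, which proves the claim.

**Optimality.** Let $m=d=1$, $\Theta=\mathbb R$ and

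$$
\ell(\tau,\theta)=\tfrac\nu2\tau^2-\beta\tau\theta+\tfrac\mu2\theta^2.\tag{8}
$$

Let $p$ be even, and let $r$ satisfy $\mathbb P(|\tau|\le r)=\alpha$. Suppose $p$ is positive and continuous near $r$. The head is an interval centered at $c=\beta\theta/\nu$. By the implicit function theorem and symmetry, its half-length is $r+o(c)$. Hence

$$
M(c):=\int_{H_\theta}\tau p(\tau)\,d\tau=2rp(r)\,c+o(c),\qquad \mathbb E_{q_\theta}\tau=-\frac{M(c)}{1-\alpha}.\tag{9}
$$

Since $W_1$ dominates the difference of means, every valid constant is at least $2rp(r)/(1-\alpha)$. We use three densities.

- For the standard Gaussian, $2rp(r)=J(\alpha)$.
- For the uniform density on $[-1,1]$, $M(c)=\alpha c$ exactly when $|c|\le1-\alpha$.
- For $\mathcal C_R$, multiply that uniform density by $R$ on $\{\alpha(1-\varepsilon)\le|\tau|\le\alpha+\varepsilon(1-\alpha)\}$ and normalize. Then $r=\alpha$ and $2rp(r)=R\alpha/(1+(R-1)\varepsilon)$, which tends to $R\alpha$ as $\varepsilon\downarrow0$.

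These match $\Lambda$ in all the stated cases. ∎

### B.5 Proofs of Theorems 4.3 and 4.4

**Two common estimates.** Test Theorem 4.2 against $\langle e,\nabla_\theta\ell(\cdot,\eta)\rangle$ for unit vectors $e$. For all $\theta,\theta',\eta\in\Theta$, this gives

$$
\|\nabla_\theta\mathcal F(q_\theta,\eta)-\nabla_\theta\mathcal F(q_{\theta'},\eta)\|\le L_\alpha\|\theta-\theta'\|.\tag{10}
$$

With $g$ as in B.4, optimality of $q_\theta$ at $\theta$ gives

$$
0\le\mathrm{CVaR}_\alpha(\theta')-\mathcal F(q_\theta,\theta')\le\int g\,(q_{\theta'}-q_\theta)\le L_\alpha\|\theta'-\theta\|^2 .
$$

Thus $\mathrm{CVaR}_\alpha$ is differentiable relative to $\Theta$, with gradient $\nabla_\theta\mathcal F(q_\theta,\theta)$.

Along $\theta_s=\theta+s(\theta'-\theta)$, (10) bounds the derivative of $\mathrm{CVaR}_\alpha(\theta_s)-\mathcal F(q_\theta,\theta_s)$ by $sL_\alpha\|\theta'-\theta\|^2$. Integrating over $s\in[0,1]$,

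$$
\mathrm{CVaR}_\alpha(\theta')\le\mathcal F(q_\theta,\theta')+\tfrac{L_\alpha}2\|\theta'-\theta\|^2.\tag{11}
$$

**Theorem 4.3(i).** We follow the argument of [12]. Let $x,y$ minimize differentiable functions $F_1,F_2$ over $\Theta$, with $F_2$ being $\mu$-strongly convex. The first-order conditions give

$$
\mu\|x-y\|^2\le\langle\nabla F_2(x)-\nabla F_2(y),x-y\rangle\le\langle\nabla F_2(x)-\nabla F_1(x),x-y\rangle.\tag{12}
$$

By (10), $\mathrm{BR}$ is therefore Lipschitz with constant $L_\alpha/\mu=\kappa\Lambda<1$. Banach's theorem gives a fixed point $\theta_*$ and the stated rate.

For all $q$ and $\theta$,

$$
\mathcal F(q,\theta_*)\le\mathcal F(q_{\theta_*},\theta_*)\le\mathcal F(q_{\theta_*},\theta)\le\mathrm{CVaR}_\alpha(\theta).
$$

This proves the equilibrium property and the minimality of $\theta_*$. The middle inequality is strict for $\theta\neq\theta_*$, which gives uniqueness.

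Strong convexity also gives $\mathcal F(q_{\theta_t},\theta_{t+1})\le\mathrm{CVaR}_\alpha(\theta_t)-\frac\mu2\|\theta_{t+1}-\theta_t\|^2$. Combining this with (11) proves the decrease.

**Theorem 4.3(ii).** Use (8) with the densities of B.4, taking $\varepsilon$ small in the third. By symmetry $\theta_*=0$, and

$$
\mathrm{BR}(\theta)=-S(\theta),\qquad S(\theta)=\frac{\beta M(\beta\theta/\nu)}{\mu(1-\alpha)} .
$$

The function $S$ is odd and bounded, and it is continuous by Theorem 4.2. It is also nondecreasing. Indeed, the head minimizes $\int_E(\tau-c)^2p$ over sets $E$ of probability $\alpha$. Adding the optimality inequalities at $c$ and $c'$ gives $(c-c')(M(c)-M(c'))\ge0$.

By (9), $S(\theta)\ge\theta$ on some interval $(0,\eta]$. For the uniform density this remains true when $\kappa\Lambda=1$. From any $\theta_0\neq0$, the signs therefore alternate and

$$
|\theta_{t+1}|=S(|\theta_t|)\ge\min\{|\theta_t|,\eta\}.
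$$

Because $S$ is nondecreasing, the sequence $|\theta_t|$ is monotone. It is bounded and bounded away from zero, so it converges to some $z>0$ with $S(z)=z$. The pair $\{z,-z\}$ is the claimed cycle.

**Theorem 4.4.** The gradient formula, (10) and $L$-smoothness give the upper bound in (i). For (8) we have $L=\mu$ and $\mathrm{CVaR}_\alpha'(\theta)=\mu(\theta+S(\theta))$. By (9), the slope of this derivative at $0$ equals or approaches $L+L_\alpha$ for the densities of B.4. This proves optimality.

For (ii), each projected gradient step lowers $\mathcal F(q_\theta,\cdot)$ by at least $(1/\lambda-L/2)\|\theta^{j+1}-\theta^j\|^2$. Sum over $j$, apply (11), and use $\|\theta^K-\theta^0\|^2\le K\sum_j\|\theta^{j+1}-\theta^j\|^2$. ∎

### B.6 Proof of Theorem 4.5

Condition on the current iterate $\theta$, and fix $\eta\in\Theta$ independently of the new batch. Put $Z_i=\nabla_\theta\ell(\tau_i,\eta)-\nabla_\theta\mathcal F(q_\theta,\eta)$, so that $\|Z_i\|\le G$.

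The vectors $Z_i\mathbf 1\{\tau_i\notin H_\theta\}$ are independent and centered. Their sum has $L^2$ norm at most $G\sqrt n$.

The number $n'$ of sampled tasks outside $H_\theta$ is binomial, with mean $n$ and variance $\alpha n$. Those tasks and the $n$ retained tasks form nested sets, so the two sums of $Z_i$ differ in norm by at most $G|n'-n|$. Therefore

$$
\mathbb E\Big\|\frac1n\sum_{i\text{ retained}}Z_i\Big\|^2\le\frac{4G^2}n.\tag{13}
$$

For (i), take $\eta=\mathrm{BR}(\theta_t)$. By (12) and (13), $\theta_{t+1}$ is within $2G/(\mu\sqrt n)$ of $\mathrm{BR}(\theta_t)$ in $L^2$. Apply the contraction and sum the geometric series.

For (ii), take $\eta=\theta_t$ and let $e_t$ be the average in (13). With $\lambda=1/(L+L_\alpha)$, smoothness gives

$$
\mathrm{CVaR}_\alpha(\theta_{t+1})\le\mathrm{CVaR}_\alpha(\theta_t)-\tfrac\lambda2\|\nabla\mathrm{CVaR}_\alpha(\theta_t)\|^2+\tfrac\lambda2\|e_t\|^2 .
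$$

Take expectations and sum over $t$. ∎

### B.7 Proof of Remark 1

In [1], $\beta_h$ and $\beta_q$ are the Lipschitz constants of $\theta\mapsto q_\theta$ and $q\mapsto\nabla_\theta\mathcal F(q,\theta)$ for the $L^1$ distance on densities. Here $\nabla^2_{\theta\theta}\mathcal F=I$, so the hypothesis reads $|1-\lambda|<1-\lambda\beta_q\beta_h$. It implies $\beta_q\beta_h<1$.

Compare two subpopulations that differ only in small sets near opposite poles of the ball. This gives $\beta_q\ge1$.

Let $V_m$ be the volume of the unit ball. For small $\theta$, the head is the ball of radius $r=\alpha^{1/m}$ about $\theta$. Its symmetric difference with $H_0$ has volume $(2+o(1))V_{m-1}r^{m-1}\|\theta\|$. Using $V_{m-1}/V_m\ge\sqrt{m/(2\pi)}$ and $r^{m-1}\ge\alpha$, we obtain

$$
\beta_h\ge\frac{\alpha}{1-\alpha}\sqrt{\frac{2m}\pi}.
$$

Together with $\beta_q\beta_h<1$, this proves the remark. ∎
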